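# ON THE SHAPE OF THE IMAGE SETS IN SECOND-ORDER NECESSARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Many necessary conditions of optimality are obtained by mapping a local approximation of the constraint set into the space of cost and constraint values, and comparing its image with a ray. Messerli and Polak [1] did this to second order for the following problem, whose first-order theory is given in [2].

**(1) Basic Problem:** Given twice continuously differentiable maps $f:E^n\to E^1$, $r:E^n\to E^m$ and a set $\Omega\subset E^n$, minimize $f(x)$ subject to $x\in\Omega$, $r(x)=0$.

Let $\hat x$ be an optimal solution, and let $C$ be the interior, assumed nonempty, of a conical approximation to $\Omega$ at $\hat x$ [1,2]. We need only two facts about this notion: $C$ is an open convex cone, and a closed convex cone is a conical approximation to itself at the origin. Put $F=(f,r^1,\dots,r^m)$ and define $H:E^n\to E^{m+1}$ by

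$$(2)\qquad H^i(x)=\begin{cases}\langle\nabla F^i(\hat x),x\rangle&\text{if }\nabla F^i(\hat x)\neq0,\\[2pt] \langle x,\frac{\partial^2F^i}{\partial x^2}(\hat x)\,x\rangle&\text{if }\nabla F^i(\hat x)=0.\end{cases}$$

**(3) Definition:** The *image set* is $L=H(C)$. The number of gradients $\nabla F^i(\hat x)$ which vanish is denoted by $q$.

Theorem (27) of [1] concerns three such sets. The sets $L_0$ and $L_1$ correspond to $\nabla f(\hat x)=0$ and $\nabla r^1(\hat x)=0$ respectively, so that $q=1$. For $L_2$ both gradients vanish and $q=2$. That theorem states that the ray of decreasing cost, $R=\{(y^0,0,\dots,0)\mid y^0\le0\}$, misses the interior of the image set. When $q=0$ the image set is convex, and separation yields a multiplier vector. When $q>0$ convexity may be lost.

**(4) Example [1]:** Let $C$ be the open positive quadrant and $H(y,z)=(-(y-z)^2,\;y^2-z^2)$. Then $L$ consists of the origin and two open sectors, one on each side of $R$, and no line separates it from $R$.

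This set is not convex, but it has no holes. We ask whether that is an accident: *what shapes can an image set have, and how does the answer depend on the number of vanishing gradients?* The answer involves the following hypothesis, which holds in (4).

**(5) Boundary Condition:** $H$ does not vanish at any nonzero boundary point of $C$.

Section II reviews earlier work on quadratic images. The main results are stated in Section III.

- Theorem (8) shows that $L$ is contractible if $q\le1$. It is also contractible if $q=2$, $C$ is semialgebraic and (5) holds.
- Theorem (9) shows that without (5) the set $L_2$ can have the homotopy type $S^1\vee SX$, where $SX$ is the suspension of an arbitrary nonempty finite complex.
- Theorem (10) shows that contractibility ends at $q=3$. For semialgebraic cones satisfying (5), three vanishing gradients produce every simply connected finite homotopy type, and no larger number produces any other.

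No bound is placed on $n$ or on the number of constraints with nonzero gradient. Section III also contains a theorem of the alternative with harmonic multipliers and an application to numerical ranges. The main proofs are in Section IV.

## II. A BRIEF SURVEY OF SOME RESULTS ON QUADRATIC IMAGES

A map will be called *quadratic* if its components are polynomials of degree at most two. Most work on the images of such maps concerns convexity, beginning with the following result.

**(6) Theorem [3]:** The image of $E^n$ under a pair of quadratic forms is convex.

The classical extensions are surveyed in [4]. Flores-Bazán and Opazo [5] characterize convexity of the image of $E^n$ under two inhomogeneous functions, and Hoang and Nguyen [6] treat the upper image of three forms. Example (4) shows that (6) does not survive restriction to a convex cone.

Less is known about the topology of nonconvex images. The closest result known to us is due to Puchała, Gawron, Miszczak, Skowronek, Choi and Życzkowski. We give it in the form stated in [8].

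**(7) Theorem [7]:** If $K_1,K_2$ are compact convex sets of complex numbers, then $\{z_1z_2\mid z_1\in K_1,\ z_2\in K_2\}$ is simply connected.

This concerns one particular quadratic map into the plane, and it fails for three factors [7]. Kubjas, Parrilo and Sturmfels [9] show that one quadratic and one cubic polynomial can map a ball onto a plane region with a hole. For general bilinear maps, Tu and Juang [10] study the payoff regions of games, which they show to be compact and path connected.

Theorem (11) below extends (7) to all pairs of quadratic functions on a compact convex semialgebraic set, together with any number of affine functions. In the converse direction we use two known devices: the chords of the twisted cubic, and the first stage of the simplicial resolution of a map, which is a standard tool for computing the homology of an image (see [11]).

## III. THE TOPOLOGY OF THE IMAGE SETS

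We begin with the cases treated in [1]. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Polyhedral, second-order and semidefinite cones are of this kind.

**(8) Theorem:**

(i) If $q\le1$, then $L$ is contractible, whatever the open convex cone $C$.

(ii) If $q=2$, $C$ is semialgebraic and (5) holds, then $L$ is contractible.

The boundary condition in (ii) cannot be dropped.

**(9) Theorem:** Let $X$ be a nonempty finite simplicial complex. There is a Basic Problem in which $\Omega$ is a closed convex semialgebraic cone with interior $C$, the origin is optimal, exactly the gradients of $f$ and $r^1$ vanish there, and $L_2$ is homotopy equivalent to $S^1\vee SX$.

Thus $L_2$ need not be simply connected, and its homology in degrees two and higher can be any finite sequence of finitely generated groups. Under (5) the possible homotopy types can be determined for every $q$.

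**(10) Theorem:**

(i) If $C$ is semialgebraic and (5) holds, then, for any $q$, the set $L$ has the homotopy type of a simply connected finite complex.

(ii) Let $X$ be a simply connected finite complex. There is a Basic Problem in which $\Omega$ is the nonnegative orthant, $C$ is its interior, the origin is optimal, $q=3$, (5) holds, and $L$ is homotopy equivalent to $X$. The quadratic components of $H$ can be taken to be the three $2\times2$ minors of

$$\begin{pmatrix}\alpha&u_1&u_2\\u_1&u_2&u_3\end{pmatrix},$$

where $\alpha,u_1,u_2,u_3$ are linear forms.

Parts (8(ii)) and (10(i)) come from a statement which does not require homogeneity. A map is *proper on* $K$ if the preimage in $K$ of each compact set is compact.

**(11) Theorem:** Let $K$ be a nonempty closed convex semialgebraic set, and let $P$ be a quadratic map which is proper on $K$. Let $K^*$ be either $K$ or its relative interior. Then $P(K^*)$ is simply connected. If all but at most two components of $P$ are affine, then $P(K^*)$ is contractible.

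The next example shows how a third quadratic component creates a cavity.

**(12) Example:** Let $Q(x)=(x_2x_3,\,x_1x_3,\,x_1x_2)$, and let $K$ be the triangle $\{x\ge0\mid\sum x_i=1\}$. The map $Q$ is a diffeomorphism of the open positive orthant onto itself. It therefore sends the open tetrahedron $\{x>0\mid\sum x_i<1\}$ onto a bounded open set $G$ disjoint from $Q(K)$. Each coordinate face of the tetrahedron has the same image as an edge of $K$, so $\partial G\subset Q(K)$. (The surface $Q(K)$ is a lobe of Steiner's Roman surface.)

In theorem (34) of [1], convexity of $L_2$ is assumed in order to obtain a single multiplier vector. Contractibility gives a weaker kind of separation, in which the linear functional is replaced by a harmonic polynomial.

**(13) Corollary:** Let $K\subset E^n$ be any nonempty compact convex set. Let $P:E^n\to E^k$, $k\ge2$, be a quadratic map with at most two components that are not affine. Then exactly one of the following holds:

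(i) $P(x)=0$ for some $x\in K$;

(ii) there is a harmonic polynomial $\psi$ on $E^k$ with $\psi(0)=0$ and $\psi(P(x))<0$ for all $x\in K$.

The statement is false for three quadratic components.

*Proof:* The alternatives exclude each other. If (i) fails, choose a polytope $K_1\supset K$ with $0\notin Y=P(K_1)$. By (11) and Alexander duality, the complement of $Y$ is connected, and hence so is that of $Y\cup\{0\}$.

Walsh's theorem [12] states that a function harmonic near a compact set with connected complement is a uniform limit, on that set, of harmonic polynomials. Approximate within $1/3$ the function equal to $-1$ near $Y$ and to $0$ near the origin, and subtract the value at the origin. This gives (ii).

Finally, take $P=Q-y$ with $y\in G$ in (12). Then (i) fails, and (ii) contradicts the maximum principle.

**(14) Corollary:** For every linear operator $A$ on $\mathbb C^k\otimes\mathbb C^l$, the product numerical range

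$$\{\langle A(x\otimes y),x\otimes y\rangle\mid \|x\|=\|y\|=1\}$$

is contractible. So is the set of payoff pairs attainable by independent mixed strategies in any finite two-player game.

*Proof:* Apply the Toeplitz–Hausdorff theorem to each factor in turn. It shows that the first set is $\{\operatorname{tr}A(\rho\otimes\sigma)\}$, where $\rho,\sigma$ range over the positive semidefinite matrices of trace one. Both sets are thus images of compact convex semialgebraic sets under two real bilinear functions, and (11) applies.

In [7], simple connectivity of the product numerical range is proved for operators of the form $A=A_1\otimes A_2$.

## IV. DERIVATION OF THE MAJOR THEOREMS

We call a nonempty compact metric space *acyclic* if its reduced integral Čech cohomology vanishes. For finite complexes this agrees with the usual notion. The following standard facts will be used.

**(15)** (a) A semialgebraic set is locally path connected and deformation retracts onto a compact semialgebraic subset. Compact semialgebraic pairs have semialgebraic triangulations. A semialgebraic surjection has a semialgebraic, possibly discontinuous, section. A bounded semialgebraic function on an interval has finitely many discontinuities and has one-sided limits everywhere [13].

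(b) (Hardt [13].) A semialgebraic family of sets, with parameter in an open interval, is homeomorphic to a product over some open subinterval, by a homeomorphism preserving the parameter.

(c) (Vietoris–Begle [14].) A continuous surjection of compact metric spaces with acyclic fibers induces an isomorphism in Čech cohomology. Also, the cohomology of a compact pair is the reduced cohomology of its quotient.

(d) (Whitehead [14].) A map between simply connected finite complexes which induces an isomorphism in integral cohomology is a homotopy equivalence.

(e) (Borsuk [15].) If $y$ lies in a bounded component of the complement of a compact set $A\subset E^2$, then the map $z\mapsto(z-y)/\|z-y\|$ from $A$ to $S^1$ is not null-homotopic.

### Proof of Theorem (11)

Let $P_2$ be the homogeneous quadratic part of $P$. If $P(x)=P(x')$, then

$$(16)\qquad P((1-\theta)x+\theta x')=P(x)-\theta(1-\theta)P_2(x'-x).$$

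Hence the image of the segment $[x,x']$ is a path which goes out and returns along itself. Such a loop is null-homotopic in its own image.

Put $Y=P(K^*)$, which is path connected, and $K'=K\cap P^{-1}(Y)$. Since $K^*\subset K'\subset K$, the set $K'$ is star-shaped about each point of $K^*$.

By (15a), each loop in $Y$ is freely homotopic to a semialgebraic loop $\omega:[0,1]\to Y$. Choose a semialgebraic map $\xi:[0,1]\to K^*$ with $P\circ\xi=\omega$ and $\xi(0)=\xi(1)$. It is bounded because $P$ is proper.

At each of its finitely many discontinuities $t$, the one-sided limits $\xi(t\pm)$ lie in $K'$ and are mapped to $\omega(t)$. Insert there the segments from $\xi(t-)$ to $\xi(t)$ and from $\xi(t)$ to $\xi(t+)$, using only one segment at an endpoint. This gives a continuous loop $\xi'$ in $K'$. By (16), $P\circ\xi'$ is homotopic to $\omega$ in $Y$. Since $K'$ is star-shaped, $\omega$ is null-homotopic. Thus $Y$ is simply connected.

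Now let $P=(\ell,Q)$, where $\ell$ is affine and $Q$ maps into $E^2$; zero components may be added if necessary. For a set $S$ in the range space, write $S_b=\{y\in E^2\mid(b,y)\in S\}$. Let $A$ be a compact semialgebraic deformation retract of $Y$. We shall find an acyclic compact set $\hat A$ with $A\subset\hat A\subset Y$. Then $A$ is a retract of $\hat A$, hence acyclic, and $Y$ is contractible by (15d).

The set $\tilde A=K\cap P^{-1}(A)$ is compact. There is a compact convex set $K_1\subset K^*$ such that $B=\ell(K_1)$ contains $\ell(\tilde A)$. If $K^*=K$, take the convex hull of $\tilde A$. Otherwise $\ell(\tilde A)$ lies in $\ell(K^*)$, and $\ell$ is an open map from $K^*$ to its image. So $\ell(\tilde A)$ is covered by the images of finitely many closed relative balls in $K^*$, and we take their convex hull.

Let $K_2$ be the union of $K_1$ and all segments $[x,x']$ with $x\in\tilde A$, $x'\in K_1$ and $\ell(x)=\ell(x')$. It is compact and lies in $K^*\cup\tilde A$, and its fibers over $B$ are connected. Hence $A'=P(K_2)$ is compact, $A\subset A'\subset Y$, and $A'_b$ is nonempty and connected for each $b\in B$.

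Define $\hat A$ by adding to each $A'_b$ the bounded components of its complement in $E^2$. This set is bounded. It is also closed, since a path which joins $y$ to the exterior of a large disk and misses $A'_b$ also misses $A'_{b'}$ for $b'$ near $b$. Each $\hat A_b$, $b\in B$, is a plane continuum with connected complement, hence acyclic. As $B$ is convex, $\hat A$ is acyclic by (15c).

It remains to show that $\hat A_b\subset Y_b$. The set $K^*\cap\ell^{-1}(b)$ is either $K\cap\ell^{-1}(b)$ or its relative interior, so $Y_b$ is simply connected by the first part of the proof. If $y\notin Y_b$, the map $z\mapsto(z-y)/\|z-y\|$ on $Y_b$ therefore lifts to the real line, and is null-homotopic on $A'_b$. By (15e), $y\notin\hat A_b$. This completes the proof.

### Proof of Theorems (8) and (10(i))

Let $q\le1$, and write $H=(\ell,Q)$ with $\ell$ linear and $Q$ scalar. Since $C$ is open and convex, a partition of unity combines local affine sections into a continuous section $s:\ell(C)\to C$. Each $Q(C\cap\ell^{-1}(b))$ is an interval. Moving $(b,y)$ linearly to $(b,Q(s(b)))$ thus deforms $L$ onto a graph over the convex set $\ell(C)$. This proves (8(i)).

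For the other assertions, note that $L$ is invariant under multiplying the linear coordinates by $s>0$ and the quadratic ones by $s^2$. If $0\in L$, this contracts $L$. If $0\notin L$, then by (5) the map $H$ has no nonzero root in $\overline C$. By homogeneity it is proper on $\overline C$, and we apply (11) and (15a).

### Proof of Theorem (9)

If $X$ has vertices $1,\dots,k$, identify it by radial projection with the set of $\beta\in[0,1]^k$ whose support is a simplex of $X$ and whose largest coordinate is $1$. Then $X$ is a union of faces $X_1,\dots,X_l$ of the cube. Let $d_j(\beta)$ be the distance from $\beta\in E^k$ to $X_j$ in the maximum norm, and let $d=\min_j d_j$.

When $d=d(\beta)<1/2$, let $\rho(\beta)_i$ be the point of $[0,1]$ nearest to $(\beta_i-d)/(1-2d)$. Then $\rho(\beta)$ lies in each face $X_j$ nearest to $\beta$, and $\|\rho(\beta)-\beta\|_\infty\le d(\beta)$. Hence

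$$(17)\qquad \beta_s=\rho(\beta)+s^2(\beta-\rho(\beta)),\quad 0\le s\le1,$$

is a deformation retraction of $\{d<1/2\}$ onto $X$. It satisfies $d(\beta_s)\le s^2d(\beta)$ and $\|\beta_s-\beta\|_\infty\le d(\beta)$.

Let $K$ be the set of $(\beta,t,\mu,\lambda,w)\in E^k\times E^1\times E^1\times E^l\times E^l$ such that

$$\mu>0,\quad t+\mu>0,\quad \lambda_j>\mu+d_j(\beta),\quad w_j>0,\quad \sum_jw_j>(t+\mu)^{-2}.$$

It is open, convex and semialgebraic. Put $C=\{(\alpha,\alpha z)\mid\alpha>0,\ z\in K\}$. Using the same names for the coordinates on $C$, let

$$H=(\langle w,\lambda\rangle,\ t\mu,\ \alpha,\ \beta,\ t).$$

This is the map (2) for the problem with $\Omega=\overline C$, cost $\frac12\langle w,\lambda\rangle$, and constraints $(\frac12t\mu,\alpha,\beta,t)$. The origin is optimal because the cost is nonnegative on $\Omega$.

Slicing at $\alpha=1$ and reordering coordinates shows that $L$ is homeomorphic to $(0,\infty)\times Y$, where

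$$(18)\qquad Y=\{(\beta,t,t\mu,\eta)\mid\mu>0,\ t+\mu>0,\ \eta>\phi(\beta,t,\mu)\},\qquad \phi=\frac{\mu+d(\beta)}{(t+\mu)^2}.$$

The part of $Y$ with $t=0$ is the convex set $Y_0=\{(\beta,0,0,\eta)\mid\eta>0\}$. Elsewhere $\mu$ is a continuous function on $Y$. Define subsets of $Y$ by

$$O_1=\{t>0\},\qquad O'=\{t\ne0,\ \mu>t\},\qquad O''=\{t>\mu,\ t\neq 0,\ d(\beta)<\tfrac12\},$$

and put $O_2=Y_0\cup O'\cup O''$. Then $Y=O_1\cup O_2$.

The set $Y\setminus O_2$ is closed in $O_1$, and on it $\eta>\min(t,\frac12)/(4t^2)$. It therefore has no limit point with $t=0$, and $O_2$ is open.

In the coordinates $(\beta,t,\mu,\eta)$, the set $O_1$ is the strict epigraph of a continuous function on a convex set, and so is contractible. Likewise $O_1\cap O_2$ is the disjoint union of a contractible set and of $O''$, and $O''$ is homotopy equivalent to $X$ by (17).

We claim that $O_2$ is contractible. For $0\le s\le1$, define

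$$G_s(\beta,t,y,\eta)=\begin{cases}(\beta,\ st,\ sy,\ 4\eta)&\text{on }Y_0\cup O',\\ (\beta_s,\ st,\ s^3y,\ 4\eta)&\text{on }O''.\end{cases}$$

For $s>0$ we have $\phi(\beta,st,\mu)\le4\phi(\beta,t,\mu)$ on $O'$. On $O''$ we have

$$\phi(\beta_s,st,s^2\mu)\le\frac{\mu+d(\beta)}{t^2}\le4\phi(\beta,t,\mu).$$

Thus $G_s$ preserves $O'$ and $O''$ for $s>0$, while $G_0$ maps $O_2$ into $Y_0$.

Continuity needs checking only when points of $O''$ approach $Y_0$. In that case $d(\beta)<4t^2\eta\to0$, so $\beta_s-\beta\to0$ uniformly in $s$. Finally, $G_1$ is homotopic to the identity by scaling $\eta$. This proves the claim.

Hence $Y$ is the union of two contractible open sets whose intersection is homotopy equivalent to the disjoint union of $X$ and a point. It therefore has the homotopy type of the suspension of that union, which is $S^1\vee SX$.

### Proof of Theorem (10(ii))

We shall require two lemmas. The first is the only place where the combinatorics of $X$ enters.

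**(19) Lemma:** Every simply connected finite complex is homotopy equivalent to a finite simplicial complex $N$, with at least two vertices, having a vertex $o$ such that $\{o,v,v'\}\in N$ for all vertices $v,v'$.

*Proof:* Start with a finite simplicial complex $M$ of the given homotopy type. The inclusion of its 1-skeleton $M^{(1)}$ extends to the cone over $M^{(1)}$. By relative simplicial approximation [16], there are a triangulation $D$ of this cone, containing $M^{(1)}$ as a subcomplex, and a simplicial map $g:D\to M$ which is the identity on $M^{(1)}$.

Let $M'$ consist of all sets $S$ of vertices of $D$ with $g(S)\in M$. It contains $M$ and $D$. Since $S\cup g(S)\in M'$ whenever $S\in M'$, it deformation retracts onto $M$.

Let $T$ be a maximal contractible subcomplex of $M'$ containing $D$. If two edges of a triangle of $M'$ belong to $T$, so does the third. Otherwise we could adjoin that edge and the triangle without changing the homotopy type. Consequently, if the edges of $T$ within a simplex of $M'$ connect all its vertices, then all its edges belong to $T$.

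Apply this to the simplex $\{v,v',g(v),g(v')\}$, where $\{v,v'\}$ is an edge of $M'$. Note that $\{g(v),g(v')\}\in M^{(1)}\subset T$. If $\{v,v'\}\in D$ and $\{v,g(v)\}\in T$, we obtain $\{v',g(v')\}\in T$. Since $D$ is connected and $g$ fixes the vertices of $M$, it follows that $\{v,g(v)\}\in T$ for every $v$. Applying the observation once more, we find that every edge of $M'$ belongs to $T$.

Let $T'$ be the union of $T$ and the complete graph on its vertices, so that $T'\cap M'=T$. Let $N$ be the union of $M'$ and the cone over $T'$ with a new vertex $o$. Collapsing this cone gives $N\simeq M'/T\simeq M'\simeq M$, and the lemma is proved.

For $a\in E^1$ and $u\in E^3$, put

$$(20)\qquad\gamma(a)=(a,a^2,a^3),\qquad Q(u)=(u_2-u_1^2,\ u_3-u_1u_2,\ u_1u_3-u_2^2).$$

The zeros of $Q$ are the points $\gamma(a)$. If $Q(u)=y$, then $u_1$ determines $u_2$ and $u_3$, and substitution gives

$$y_1u_1^2-y_2u_1+y_1^2+y_3=0.$$

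Thus each $y\neq0$ has at most two preimages.

**(21) Lemma:** Let $K$ be a convex polytope in $E^k\times E^3$, let $P(b,u)=(b,Q(u))$, and put $U_a=\{b\mid(b,\gamma(a))\in K\}$. Suppose that $I=\{a\mid U_a\ne\emptyset\}$ is a nonempty interval, that $U_a\cap U_{a'}\neq\emptyset$ for all $a,a'\in I$, and that $Z=\bigcup_aU_a$ is simply connected. Then $P(K)$ is homotopy equivalent to $Z$.

*Proof:* Put $Y=P(K)$, and identify $Z$ with $Z\times\{0\}\subset Y$. Let

$$D=\{(x,x')\in K\times K\mid P(x)=P(x')\}.$$

Let $J$ be the space of measures $(1-\theta)[x]+\theta[x']$, where $(x,x')\in D$, $0\le\theta\le1$, and $[x]$ is the unit mass at $x$. In the weak topology $J$ is a compact metric space containing a copy of $K$. The map $P$ induces a surjection $\pi:J\to Y$.

The space $J/K$ is obtained from $D\times[0,1]$ by identifying $(x,x',\theta)$ with $(x',x,1-\theta)$, and collapsing all points with $x=x'$ or $\theta\in\{0,1\}$. By (16), the homotopy

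$$(x,x')\mapsto\big((1-s)x+sx',\ sx+(1-s)x'\big),\qquad0\le s\le\tfrac12,$$

deforms $D$ within itself onto the diagonal. It respects the identifications, and so contracts $J/K$. Since $K$ is convex, $J$ is acyclic.

Next consider $J_0=\pi^{-1}(Z)$. Put

$$W=\{(b,a)\mid b\in U_a\},\qquad W_2=\{(b,a,a')\mid a\le a',\ b\in U_a\cap U_{a'}\}.$$

These sets project onto an interval and a triangle respectively, with nonempty convex fibers. Both are therefore acyclic by (15c). Regard $W$ as the diagonal of $W_2$, and also as $J_0\cap K$. Then $J_0/W$ is the reduced suspension of $W_2/W$. Hence $J_0$ is acyclic, and so is $J/J_0$.

A point of $Y\setminus Z$ has at most two preimages in $K$. Thus each fiber of $J/J_0\to Y/Z$ is a point or a segment, and $Y/Z$ is acyclic by (15c). The inclusion $Z\subset Y$ therefore induces an isomorphism in cohomology. Since $Y$ is simply connected by (11), the lemma follows from (15d).

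We now construct the polytope. Take $N\simeq X$ as in (19). List its vertices, with repetitions, as $v_1,\dots,v_p$, where $v_i=o$ for odd $i$ and every other vertex occurs at an even place. Then

$$(22)\qquad\{v_i,v_{i+1},v_j,v_{j+1}\}\in N\quad\text{for }1\le i,j<p.$$

Let $b=(b_\sigma)$ be indexed by the nonempty simplices of $N$, whose number we denote by $|N|$, and let $b$ range over the affine space $\sum b_\sigma=1$. For a vertex $v$, put

$$h_v(b)=\sum_{\sigma\not\ni v}b_\sigma,\qquad \Delta_v=\{b\ge0\mid h_v(b)=0\}.$$

The sets $\Delta_v$, $v\in S$, have a common point exactly when $S\in N$.

For a positive integer $\nu$, let $G_i$ be the set of midpoints of the $2\nu$ equal subintervals of $[i-\frac12,i+\frac12]$. Let $\kappa(b,u)$ be the maximum of the affine functions

$$(23)\qquad\begin{gathered}-b_\sigma,\qquad1-u_1,\qquad u_1-p,\qquad\pm u_2-(p+1)^3,\qquad\pm u_3-(p+1)^3,\\ h_{v_i}(b)-8(u_2-2cu_1+c^2)\qquad(1\le i\le p,\ c\in G_i).\end{gathered}$$

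For $0<\tau\le1/|N|$, put

$$K_\tau=\{\kappa\le\tau\},\qquad B_\tau=\{b\mid b_\sigma\ge-\tau\text{ for all }\sigma\}.$$

Then $K_\tau$ is a polytope, $\tau<\frac12$, and $h_v\le2$ on $B_\tau$. The slices $U_a$ of $K_\tau$ are empty outside $I=[1-\tau,p+\tau]$. For $a\in I$,

$$(24)\qquad U_a=\{b\in B_\tau\mid h_{v_i}(b)\le\tau+8\operatorname{dist}(a,G_i)^2\text{ for all }i\}.$$

If $|a-i|\ge1$, the $i$-th inequality in (24) is automatic. If $|a-i|\le\frac12$, then $\operatorname{dist}(a,G_i)\le1/(4\nu)$, with equality at $a=i$. Define

$$V_v=\{b\in B_\tau\mid h_v(b)\le\tau+1/(2\nu^2)\}.$$

We conclude that $U_i=V_{v_i}$, and that $U_a\subset V_{v_i}$ whenever $|a-i|\le\frac12$. Hence $Z=\bigcup_vV_v$.

The compact sets $V_v$ decrease to $\Delta_v$ as $\nu\to\infty$ and $\tau\to0$. We may therefore fix $\nu$ and $\tau_0\le 1/|N|$ so that, for all $0<\tau<\tau_0$, the nerve of the family $\{V_v\}$ is $N$. A finite union of compact convex sets is homotopy equivalent to its nerve [17], so $Z\simeq X$.

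For $a\in[i,i+1]$, (24) gives $U_a\supset\Delta_{v_i}\cap\Delta_{v_{i+1}}$. The same holds with $i=1$ for $a\in[1-\tau,1]$, and with $i=p-1$ for $a\in[p,p+\tau]$. By (22), any two of the slices $U_a$, $a\in I$, meet. Lemma (21) now gives

$$(25)\qquad Y_\tau=P(K_\tau)\simeq X\quad\text{for }0<\tau<\tau_0.$$

Since $C$ is to be open, we must pass to the interior. The convex function $\kappa$ is nonpositive at $(b,\gamma(1))$ for $b\in\Delta_{v_1}\cap\Delta_{v_2}$. Hence the relative interior of $K_\tau$ is $\{\kappa<\tau\}$. Let $Y_\tau^\circ$ be its image, so that $Y_{\tau}\subset Y^\circ_{\tau'}$ for $\tau<\tau'$.

By (15b), there is an interval $(\tau_1,\tau_2)\subset(0,\tau_0)$ over which both families

$$\mathcal Y=\{(y,\tau)\mid y\in Y_\tau\},\qquad\mathcal Y^\circ=\{(y,\tau)\mid y\in Y^\circ_\tau\}$$

are products. Restrict them to this interval. The homotopy

$$(y,\tau)\mapsto\big(y,\ \tau+s(\tau_2-\tau)/2\big),\qquad 0\le s\le1,$$

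preserves both families, and at $s=1$ it carries $\mathcal Y$ into $\mathcal Y^\circ$. Thus $\mathcal Y^\circ\simeq\mathcal Y$, and by (25), $Y^\circ_\tau\simeq X$ for $\tau\in(\tau_1,\tau_2)$.

Fix such a $\tau$, and let $z_1,\dots,z_n$ be the vertices of $K_\tau$. Define linear forms on $E^n$ by $\alpha=\sum x_j$ and $(b,u)=\sum x_jz_j$, and put

$$H=(\alpha,\ \ \alpha u_2-u_1^2,\ \ \alpha u_3-u_1u_2,\ \ u_1u_3-u_2^2,\ \ b).$$

This is the map (2) for the problem of minimizing $\alpha$ over the nonnegative orthant, subject to the vanishing of the remaining components, the quadratic ones being halved. Since $\alpha>0$ on the orthant away from the origin, the origin is optimal and (5) holds.

The convex combinations of the $z_j$ with positive coefficients form the relative interior of $K_\tau$. Hence $L$ is homeomorphic to $(0,\infty)\times Y^\circ_\tau$, which is homotopy equivalent to $X$. This completes the proof.

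## Conclusion

The image sets of [1] lose convexity but retain a topological substitute for it. With one vanishing gradient they are always contractible. For semialgebraic cones satisfying the boundary condition, they remain contractible with two vanishing gradients, while with three they realize exactly the simply connected finite homotopy types. Without the boundary condition, two vanishing gradients already allow arbitrary finitely generated homology in degrees above one.

We have not determined the complete list of homotopy types when the boundary condition fails and $q\ge2$. Nor do we know whether the phenomenon of theorem (9) can occur for a polyhedral cone, or whether semialgebraicity is needed in theorem (8(ii)).
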